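# A Short Proof for Learning Shared Subgraphs in Ising Model Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphical models on the same vertices often have edges in common, and in some applications only those edges matter. Varıcı, Sihag, and Tajer (2021) gave a sample complexity bound for recovering them in a pair of Ising models. Their analysis combines correlation-based pruning with a regret bound, martingale concentration, and a parameter recovery theorem. This paper obtains the same bound from one counting argument and Hoeffding's inequality: the pairs that survive pruning are already exactly the shared edges. The proof needs no isolation assumption, and it removes the exponential dependence on the model width. The printed theorem needs two corrections, and we show by counterexamples that both are necessary. The correlation decay condition used in its proof must be assumed, and the algorithm's output rule must change.

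## 1 INTRODUCTION

Graphical models describe the conditional dependence among random variables by a graph. When one system is observed in two ways, it gives rise to two graphs, and their common edges record the interactions present in both views. Varıcı, Sihag, and Tajer (2021), henceforth VST, posed the problem of learning only these edges in a pair of Ising models. Their algorithm discards weakly correlated vertices and runs joint multiplicative weight updates on the rest. This paper gives a short, self-contained proof of their sample complexity bound.

For a single Ising model of bounded width, multiplicative weight updates are analyzed in (Klivans and Meka, 2017). That analysis uses the Hedge regret bound of (Freund and Schapire, 1997), Azuma's inequality, a validation step, and a conversion of prediction error into parameter error. The logistic regression analysis in (Wu et al., 2019) replaces the online part with a generalization bound. VST follow the first route and add correlation bounds from (Anandkumar et al., 2010). We know of no other proof of their result.

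Under correlation decay, a single graph can also be learned by thresholding empirical correlations. This is shown for trees and weakly coupled bounded-degree graphs in (Bento and Montanari, 2011), using the path bound of (Fisher, 1967), and for sparse random graphs in (Anandkumar et al., 2010). These arguments are the closest to ours. Thresholding also appears in VST's equations (24)–(28), where it serves only to locate the vertices of the shared subgraph.

In contrast to VST, we use pruning to recover the edges themselves. The one additional ingredient is a count of common neighbors. It separates edges from non-edges by a constant factor throughout VST's correlation decay regime, including its boundary, where the gap in their equation (26) vanishes. The complete proof consists of Lemmas 1 and 2 and the calculation after Theorem 1.

The main proof does not use the appendices. Appendix A compares our conventions with VST's, Appendix B gives a short analysis of their weight updates, and Appendix C contains the counterexamples.

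## 2 GRAPHICAL MODELS

Let $\mathcal G_1=(V,E_1)$ and $\mathcal G_2=(V,E_2)$ be simple undirected graphs on $p\ge2$ vertices, with degrees at most $d$. The shared subgraph $\mathcal G_{\rm s}=(V_{\rm s},E_{\rm s})$ consists of the edges $E_{\rm s}\triangleq E_1\cap E_2$ and their endpoints. Write $q\triangleq|V_{\rm s}|$. We call $\mathcal G_{\rm s}$ *isolated* if every edge of either graph that meets $V_{\rm s}$ belongs to $E_{\rm s}$.

**Ising model:** For a known $\lambda>0$, the independent vectors $\mathbf X_1,\mathbf X_2\in\{-1,1\}^V$ have distributions

$$\mathbb P(\mathbf X_i=x)\propto\exp\Big(\lambda\sum_{(u,v)\in E_i}x^ux^v\Big).\tag{1}$$

Throughout, $t\triangleq\tanh\lambda$, and paths do not repeat vertices.

**Definition 1 (Correlation decay).** Let $L\ge1$ bound the number of paths between any two vertices in either graph. The pair is in the *correlation decay regime* if

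$$t\le\frac1{L+1}.\tag{2}$$

This is the hypothesis of VST's Lemma 2, on which their theorem rests. It implies $\lambda<0.55$ and $t\ge0.9\lambda$. It does not restrict $d$.

## 3 OBJECTIVES AND METRICS

**Graph decoding.** In each round, a decoder observes a fresh sample from each model on a set of vertices of its choice. It succeeds if it returns $E_{\rm s}$ exactly. Its sample complexity is the number of rounds.

**Target guarantee.** Fix a constant $\alpha>2$, and let $\rho>2$ and $q\ge2$. VST's Theorem 1 asserts that, for isolated $\mathcal G_{\rm s}$, their algorithm succeeds with probability at least

$$\Big(1-\frac2\rho\Big)\big(1-2p^{2-\alpha}\big)\tag{3}$$

with sample complexity

$$O\Big(\frac1{\lambda^2}\exp(\lambda d)\log\frac{\rho q}\lambda\Big)+O\Big(\frac1{\lambda^2}\log p\Big).\tag{4}$$

Their statement prints (3) as a bound on the error probability, but their proof treats it as the success probability.

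**Necessary corrections.** This assertion is false as it stands, for two separate reasons.

- It omits condition (2). Without that condition, no decoder achieves (4) for all isolated shared subgraphs (Proposition 1).
- The printed algorithm returns thresholded weights, using the same selected iteration at every vertex. Even under (2), this rule does not achieve (4) for any step size (Proposition 2).

We therefore assume (2), as VST's proof does, and return the set of surviving pairs, which their algorithm already computes. We prove (3) and (4) with no loss in any parameter.

The only outside result in the main proof is Hoeffding's inequality (Hoeffding, 1963). For independent $Y_1,\dots,Y_n\in[-b,b]$ and $s>0$, it states that

$$\mathbb P\Big(\sum_{k=1}^n(Y_k-\mathbb EY_k)\ge s\Big)\le\exp\Big(-\frac{s^2}{2nb^2}\Big).\tag{5}$$

## 4 STRUCTURE LEARNING

### 4.1 Similarity-based Pruning

Let $\bar{\mathbb E}_k[X_i^uX_i^v]$ be the average of $x_i^ux_i^v$ over the first $k$ samples, and set

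$$\varepsilon_k\triangleq\sqrt{\frac{2\log(k^2p^\alpha)}k}.\tag{6}$$

Algorithm A is VST's pruning loop. Its margin $\varepsilon_k$ is wider than theirs, and the same effect can be had by retuning their input $\alpha$ (Appendix A).

> **Algorithm A** Recovering $E_{\rm s}$ by pruning
>
> Set $\hat V(0)=V$. For $k=1,\dots,n$:
>
> 1. Observe the $k$-th sample of each model on $\hat V(k-1)$.
> 2. Let $\hat E(k)$ be the set of pairs in $\hat V(k-1)$ with $\min_{i}\bar{\mathbb E}_k[X_i^uX_i^v]>t-\varepsilon_k$.
> 3. Let $\hat V(k)$ be the set of endpoints of $\hat E(k)$.
>
> Return $\hat E(n)$.

The test works because of the following gap.

**Lemma 1.** *Consider an Ising model on $(V,E)$ satisfying (2), and distinct vertices $u,v$. If $(u,v)\in E$, then $\mathbb E[X^uX^v]\ge t$. Otherwise, $\mathbb E[X^uX^v]\le2t/3$.*

*Proof.* For $A\subseteq V$, let $Z_A$ be the sum of $t^{|F|}$ over the sets $F\subseteq E$ whose set of odd-degree vertices is $A$. Substitute $e^{\lambda xy}=(1+txy)\cosh\lambda$ in (1), expand, and sum over the spins. This gives the classical high-temperature expansion

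$$\mathbb E[X^uX^v]=Z_{\{u,v\}}/Z_\emptyset .$$

Suppose $(u,v)\in E$. Toggling this edge is a bijection from the sets counted by $Z_\emptyset$ to those counted by $Z_{\{u,v\}}$. It multiplies each weight by $t$ or $1/t$, so $Z_{\{u,v\}}\ge tZ_\emptyset$.

Suppose $(u,v)\notin E$. Every component of a graph has an even number of odd-degree vertices. Hence each $F$ counted by $Z_{\{u,v\}}$ contains a path $P$ from $u$ to $v$, and $F\setminus P$ is counted by $Z_\emptyset$. This proves Fisher's bound, the first inequality in

$$\mathbb E[X^uX^v]\le\sum_{P:\,u\to v}t^{|P|}\le mt^2+(L-m)t^3,$$

where $m\le L$ is the number of common neighbors of $u$ and $v$.

If $m\ge2$, take two common neighbors $a,b$. They are joined by the paths $aub$ and $avb$, and by $aucvb$ and $avcub$ for every other common neighbor $c$. Thus $2m-2\le L$, which also holds for $m\le1$. Put $s=1/(L+1)$. Using $t\le s$ and then $m\le L/2+1$, we get

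$$\frac{\mathbb E[X^uX^v]}t\le\Big(\frac L2+1\Big)s+\Big(\frac L2-1\Big)s^2=\frac23-\frac32\Big(s-\frac13\Big)^2\le\frac23.\qquad\square$$

**Lemma 2.** *Under (2), with probability at least $1-2p^{2-\alpha}$, we have $\hat E(k)=E_{\rm s}$ for every $k$ with $\varepsilon_k\le t/6$.*

*Proof.* Draw all samples in full beforehand, so that every empirical correlation is defined whether or not it is observed. Consider the event that the following hold for all $k$:

- For each $(u,v)\in E_{\rm s}$ and both $i$, we have $\bar{\mathbb E}_k[X_i^uX_i^v]>t-\varepsilon_k$.
- For each $(u,v)\notin E_{\rm s}$ and one fixed $i$ with $(u,v)\notin E_i$, we have $\bar{\mathbb E}_k[X_i^uX_i^v]<2t/3+\varepsilon_k$.

By Lemma 1 and (5), each inequality fails with probability at most $e^{-k\varepsilon_k^2/2}=k^{-2}p^{-\alpha}$. So the event fails with probability at most

$$2\binom p2p^{-\alpha}\sum_{k\ge1}k^{-2}\le2p^{2-\alpha}.$$

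On this event, induction on $k$ shows that every shared edge is observed and passes the test in every round. When $\varepsilon_k\le t/6$, we have $2t/3+\varepsilon_k\le t-\varepsilon_k$, so no other pair passes. $\square$

### 4.2 Prediction-guided Structure Learning

The main theorem does not need VST's second stage. We describe it for Theorem 2 and Proposition 2, in the form treated in their proof. It starts after pruning, on the surviving set $U$, and selects an iteration separately at each vertex.

Fix $u\in U$ and put $\omega\triangleq\lambda d$. For a sample $x$, let $z$ list the spins $x^v$, $v\in U\setminus\{u\}$, followed by $|U|-1$ zeros. The zero coordinates carry VST's pseudo-weights. Define the predictor $f_w(z)\triangleq\tanh\langle w,z\rangle$.

**Step 1: Joint updates.** Start from the all-ones vector $\kappa_1$ and a step size $\eta>0$. In round $k\le T$, use the new samples $x_1,x_2$ to compute

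$$w_k=\frac{\omega\kappa_k}{\|\kappa_k\|_1},\qquad g_k=\frac12\sum_{i=1}^2\big(f_{w_k}(z_i)-x_i^u\big)z_i,\qquad\kappa_{k+1}(j)=\kappa_k(j)e^{-\eta g_k(j)}.\tag{7}$$

**Step 2: Selection.** For each model $i$, select the vector among $w_1,\dots,w_T$ that minimizes the average of $(f_w(z_i)-x_i^u)^2$ over $T$ further samples. Declare $v$ a neighbor of $u$ if both selected vectors have $w(v)\ge\lambda/2$.

### 4.3 Sample Complexity

**Theorem 1 (Exact recovery of the shared edges).** *Assume (2), and let*

$$n\ge n_0\triangleq\Big\lceil\frac{144}{t^2}\Big(\alpha\log p+2\log\frac{288}{t^2}\Big)\Big\rceil.$$

*Then Algorithm A returns $E_{\rm s}$ with probability at least $1-2p^{2-\alpha}$. In particular, it attains the success probability (3) within the sample complexity (4), with constants depending only on $\alpha$.*

*Proof.* The condition $\varepsilon_n\le t/6$ reads $nt^2\ge72\alpha\log p+144\log n$. It holds for $n\ge n_0$ because $\log n\le nt^2/288+\log(288/t^2)$. Lemma 2 now gives the first claim. Since $t\ge0.9\lambda$ and $\lambda<0.55$,

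$$n_0=O\Big(\frac1{\lambda^2}\log\frac1\lambda\Big)+O\Big(\frac\alpha{\lambda^2}\log p\Big),$$

which is bounded by (4) term by term. $\square$

**Remark 1.** Theorem 1 does not assume that $\mathcal G_{\rm s}$ is isolated, or anything about its marginal distribution. The number $n_0$ does not depend on $d$, $q$, or $\rho$.

The edges can also be read from the weights. The following result is proved in Appendix B.

**Theorem 2 (Recovery from the weights).** *Assume (2), and let $\mathcal G_{\rm s}$ be isolated with $q\ge2$. Run Section 4.2 on $U=\hat V(n_0)$ with*

$$\eta=\frac\lambda{384\,d\cosh^6(\lambda d)},\qquad T=\Big\lceil\frac1{\eta^2}\log\frac{\rho|U|}\eta\Big\rceil.$$

*With probability at least (3), we have $U=V_{\rm s}$, and every neighborhood in $\mathcal G_{\rm s}$ is recovered after $n_0+2T$ rounds.*

**Remark 2.** Theorem 2 gives (4) with a constant that depends on $d$. VST's argument for the weights has the same limitation (Appendix A). We claim a constant independent of $d$ only in Theorem 1.

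## 5 CONCLUSION

The sample complexity of learning the shared subgraph of two Ising models has been derived from a correlation gap and a union bound. Under the correlation decay condition of the original analysis, pruning alone recovers the shared edges, for arbitrary degrees and without isolation. Online learning is therefore not needed to establish the bound.

## A Algorithm Details

- **Pruning margin.** VST use the margin $\sqrt{\alpha\log p/(2k)}$. For products in $\{-1,1\}$, (5) then gives only $p^{-\alpha/4}$ per test. Definition (6) corrects the constant, and its factor $k^2$ pays for testing in every round. For a horizon $n\ge n_0$, one may instead keep VST's formula and input $4\alpha+8\log_pn$ in place of $\alpha$. This replaces $k^2$ by $n^2$ in (6), and the proof of Lemma 2 still gives $\hat E(n)=E_{\rm s}$.

- **Weight updates.** VST's equations (12) and (19) use different signs and normalizations for the prediction. We follow their (19), which matches the conditional law of a spin, and take the update in the descent direction. Their loss, averaged over the two models, is then $\frac12-\frac14g_k$. Their joint update with $\beta=4\eta$ is (7), up to a common factor that cancels in $w_k$.

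- **Dependence on the degree.** VST's Lemma 5 uses on the order of $\lambda^2d^2/\epsilon^2$ samples, times a logarithm, to reach prediction error $\epsilon$. The recovery step they cite (Klivans and Meka, 2017, Lemma 4.3) needs $\epsilon$ of order $\lambda^2e^{-O(\lambda d)}$. That argument therefore yields the prefactor $d^2e^{O(\lambda d)}/\lambda^2$, as Theorem 2 does.

## B Sample Complexity Analysis of the Weight Updates

We prove Theorem 2. The outline is that of (Klivans and Meka, 2017). The difference is that the usual exponential weights potential is treated as a supermartingale, which replaces both the regret bound and Azuma's inequality. The last step is a variance form of their Lemma 4.3.

By Theorem 1, $U=V_{\rm s}$ with probability at least $1-2p^{2-\alpha}$. Condition on this event, which is independent of the later samples, and fix $u\in U$.

Let $w^*$ equal $\lambda$ at the neighbors of $u$ and zero at the other vertices. Place the remaining mass on a zero coordinate of $z$, so that $w^*\ge0$ and $\|w^*\|_1=\omega$. By isolation, both models have the same law on $U$, and $\mathbb E[X^u\mid z]=f_{w^*}(z)$. Define

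$$R(w)\triangleq\mathbb E\big[(f_w(z)-f_{w^*}(z))^2\big],\qquad r\triangleq32\omega\eta=\frac{\lambda^2}{12\cosh^6\omega}.$$

Write $\mathbb E_k$ for expectation given the rounds before $k$.

**Some iterate has small risk.** Consider

$$W_k\triangleq\frac{\sum_j\kappa_k(j)}{\prod_j\kappa_k(j)^{w^*(j)/\omega}}.$$

We have $W_1\le2q$. Also $W_k\ge1$, since the denominator is a weighted geometric mean of the terms in the numerator. Using $\|g_k\|_\infty\le2$, $4\eta\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\frac{W_{k+1}}{W_k}=\sum_j\frac{w_k(j)}\omega\,e^{\eta(\langle w^*,g_k\rangle/\omega-g_k(j))}\le1-\frac\eta\omega\langle w_k-w^*,g_k\rangle+16\eta^2.$$

Since $\tanh$ is increasing and 1-Lipschitz,

$$\mathbb E_k\langle w_k-w^*,g_k\rangle=\mathbb E_k\big[(f_{w_k}(z)-f_{w^*}(z))\langle w_k-w^*,z\rangle\big]\ge R(w_k).$$

Let $A_k$ be the event that $R(w_l)>r$ for all $l\le k$. It is determined before round $k$, and on it $\mathbb E_kW_{k+1}\le(1-16\eta^2)W_k$. Induction gives

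$$\mathbb P(A_T)\le\mathbb E[W_{T+1}\mathbf 1_{A_T}]\le2q\,e^{-16\eta^2T}.$$

**The selected iterates have small risk.** The variable $(f_w(z)-x^u)^2-(f_{w^*}(z)-x^u)^2$ has mean $R(w)$. For each iterate, its absolute value is at most $4|f_w(z)-f_{w^*}(z)|\le8\omega$. By (5), its validation average differs from $R(w)$ by less than $r$ for all $T$ iterates and both models, except with probability $4Te^{-8\eta^2T}$. Step 2 minimizes this average. Outside this exception and $A_T$, both selected vectors therefore have $R(w)<3r$.

**Small risk identifies the neighbors.** On $[-\omega,\omega]$, the slope of $\tanh$ is at least $\cosh^{-2}\omega$. The variance of $X^v$ given all other spins is also at least $\cosh^{-2}\omega$. Hence, for each $v\in U\setminus\{u\}$,

$$R(w)\ge\frac{\mathbb E[\langle w-w^*,z\rangle^2]}{\cosh^4\omega}\ge\frac{(w(v)-w^*(v))^2}{\cosh^6\omega}.$$

So $R(w)<3r$ forces $|w(v)-w^*(v)|<\lambda/2$, and thresholding is correct.

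Finally, sum over $u$ and use $4Te^{-4\eta^2T}\le\eta^{-2}$. The conditional failure probability is at most

$$q(2q+4T)e^{-8\eta^2T}\le\frac{2q^2}{\eta^2}e^{-4\eta^2T}\le\frac2\rho.\qquad\square$$

## C Necessary Conditions

### C.1 Isolation alone does not suffice

**Proposition 1.** *Let $d=2$, $q=4$, and let $p>16$ be divisible by four. A decoder that succeeds with probability at least $1/2$ on every such pair with isolated $\mathcal G_{\rm s}$ needs*

$$n\ge\frac{e^{2\lambda}}{16\lambda}\log\frac p{16}$$

*rounds, even if it observes every vertex.*

Fixing a large $\lambda$ and letting $p\to\infty$ contradicts (4). It would still do so with any function of $\lambda$ and $d$ in place of $\exp(\lambda d)$.

*Proof.* We use Fano's method, as in (Santhanam and Wainwright, 2012), in the following form. Suppose $B\ge2$ distributions each have relative entropy at most $K$ from a common reference. Then a uniformly chosen one is identified with probability at most $(K+\log2)/\log B$.

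Split $V$ into $p/4$ blocks, each labeled $1,2,3,4$. In every block, give $\mathcal G_1$ the path $1234$. Give $\mathcal G_2$ the complementary path $2413$, except in one uniformly chosen block, where it also has $1234$. The shared subgraph is isolated and identifies that block.

Take as reference the pair with no exceptional block. The two paths have equal partition functions, and spins at distance $\ell$ on a path have correlation $t^\ell$. The relative entropy per round is therefore

$$\lambda(3t-2t^2-t^3)=\lambda t(3+t)(1-t)\le8\lambda e^{-2\lambda}.$$

Fano's inequality with $B=p/4$ and $K=8n\lambda e^{-2\lambda}$ gives the claim. $\square$

### C.2 A common iteration does not suffice

**Proposition 2.** *Let both graphs be the same perfect matching on $q=p$ vertices, with $d=L=1$ and $t=1/2$. Fix $C>0$. Run (7) at every vertex of $U=V$ for $T=\lfloor C\log q\rfloor$ rounds, with any step size $\eta=\eta(q)>0$. With probability tending to one as $q\to\infty$, in every iteration some edge has weight below $\lambda/2$ at both endpoints.*

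Here (2) holds, $\mathcal G_{\rm s}$ is isolated, and (4) is $O(\log q)$ for fixed $\rho$. With probability tending to one nothing is pruned, by (5), under our margin or under VST's with $\alpha>4$. Their printed output rule therefore misses an edge, whichever iterations it selects.

*Proof.* The idea is that, just before any given iteration, some edge sees a long run of samples in which its endpoints disagree.

For a vertex $u$ with partner $u'$, put

$$y_k\triangleq\log\frac{\kappa_k(u')}{\sum_{j\ne u'}\kappa_k(j)}.$$

Then $w_k(u')<\lambda/2$ exactly when $y_k<0$. We have $y_1=-\log(2q-3)$ and $|y_{k+1}-y_k|\le4\eta$. The claim is thus immediate unless $\eta\ge1/(4C)$, which we now assume. Let $M=\lceil(\log q)^{2/3}\rceil$, and let $\pi_k$ be the probability vector proportional to $\kappa_k$ on the coordinates $j\ne u'$.

*Most edges never build a large lead.* By Jensen's inequality, $y_{k+1}-y_k\le\eta\xi_k$, where $\xi_k=\langle\pi_k,g_k\rangle-g_k(u')\in[-4,4]$. With $w^*$ and $\mathbb E_k$ as in Appendix B,

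$$\mathbb E_k\xi_k\le2\|w_k-w^*\|_1\le4e^{-y_k}.$$

Inequality (5) also holds for martingale differences bounded by $b$ (Azuma, 1967). So the sums of $\xi_k-\mathbb E_k\xi_k$ over all intervals are at most $M/10$, except with probability $T^2e^{-M^2/(12800T)}=o(1)$.

On this event, sum the increments since the last time $y$ was below $\log T$. All later terms have $\mathbb E_k\xi_k\le4/T$, so for large $q$,

$$\max_{k\le T}y_k\le\log T+8\eta+\eta M/10\le\eta M/8.$$

By Markov's inequality, with probability $1-o(1)$, at least $q/4$ edges satisfy this bound at both endpoints.

*A run of disagreements erases the lead.* Fix $k$ with $M<k\le T$, and put $l=k-M$. Condition on the rounds before $l$, and suppose that at least $q/4$ edges have $y_l\le\eta M/8$ at both endpoints.

Reveal the products $x^ux^{u'}$ of all edges in the $2M$ samples of rounds $l,\dots,k-1$. They are independent, and each equals $-1$ with probability $1/4$. Except with probability $(1-16^{-M})^{q/4}=o(1/T)$, one of those $q/4$ edges has all its products equal to $-1$. Choose the first such edge, and let $u$ be either endpoint.

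For $j\ne u'$, each of these samples increases $\log(\kappa(j)/\kappa(u'))$ by

$$\frac\eta2\big(1-x^uf_w(z)\big)\big(1+x^uz(j)\big)\ge\frac\eta4\big(1+x^uz(j)\big)\ge0,\tag{8}$$

because $|f_w|\le t=1/2$. Jensen's inequality now gives

$$y_k\le y_l-\frac\eta4\Big(2M+\sum x^u\langle\pi_l,z\rangle\Big),$$

where the sum runs over the $2M$ samples. Given what has been revealed, its terms are independent and lie in $[-1,1]$. They have mean zero, since flipping both $x^u$ and $x^{u'}$ preserves the conditional law. By (5), the sum is at least $-M$ at both endpoints, except with probability $2e^{-M/4}=o(1/T)$. Then $y_k\le-\eta M/8<0$ at both endpoints.

For $k\le M$, except with probability $o(1/T)$, some edge has product $-1$ in all earlier samples. For that edge, (8) gives $y_k\le y_1<0$ at both endpoints. A union bound over $k\le T$ completes the proof. $\square$
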